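# Block Joint Sparse Recovery at the Identifiability Bound for Gaussian Matrices and Well-Spread Rank

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** A block $K$-joint sparse matrix of rank $r$, with $L$ blocks of length $d$, is determined by $2Kd-r+1$ generic measurements per column. MUSIC attains this bound at full rank. We show that the bound can be attained in polynomial time when a constant fraction of the rank is missing. We assume that the measurements are Gaussian and noiseless, that $K/L$ is bounded below, that $r/(Kd)$ lies in a fixed compact subinterval of $(\frac{3-\sqrt5}{2},1)$, and that $d$ exceeds a constant depending only on these ranges. With high probability, one algorithm then reconstructs every block $K$-joint sparse matrix in which any $k$ nonzero blocks have rank at least $rk/K$, whatever its magnitudes and singular values. If $L\ge 2K$, no method can do this with one measurement fewer. The algorithm computes warm starts for the block multiple measurement vectors (BMMV) algorithm from a decision metric of degree four.

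**INDEX TERMS** Joint sparse recovery, block sparsity, rank awareness, identifiability, BMMV algorithm.

## I. INTRODUCTION

Multichannel problems such as source localization and blind multiband sampling [1], [2] lead to the model

$$Y=\Phi X, \tag{1}$$

with $\Phi\in\mathbb R^{M\times N}$ and $Y\in\mathbb R^{M\times P}$ known. The $N=Ld$ rows of $X$ form blocks $X[1],\dots,X[L]$ of length $d$, and the columns of $\Phi$ form matching blocks $\Phi[i]$. We call $X$ block $K$-joint sparse if $\operatorname{supp}(X)=\{i:X[i]\ne0\}$ has at most $K$ elements.

The BMMV algorithm [3] grows a set of block indices. Each iteration computes the least squares residual $R$ on the current set and adds an index maximizing $\|\Phi[i]^TR\|_F$. Shi, Wang and Luo [4] proved that $K$ iterations suffice when the block restricted isometry constant satisfies $\delta_{K+1}<1/\sqrt{K+1}$, and that this condition is sharp. Their extremal signal has rank one, and the condition does not improve with $P$. A Gaussian matrix needs on the order of $K^2d$ rows to satisfy it.

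Far fewer rows determine $X$. If any $M$ columns of $\Phi$ are independent and $X$ has rank $r$, the sparse solution of (1) is unique once

$$M\ge 2Kd-r+1, \tag{2}$$

see [5], [6]. For $r=Kd$, MUSIC attains this identifiability bound [7], [6]. For smaller $r$ one can search for the missing directions [6], but the search is exponential when a constant fraction of the rank is missing.

For matrices without algebraic structure, the known uniform guarantees do not reach (2) in this rank-deficient regime.

- Simultaneous orthogonal matching pursuit and mixed norm minimization gain nothing from rank in the worst case [6]. For long blocks, the uniform guarantee for mixed norm minimization asks for about $4Kd(1-K/L)$ Gaussian rows [8].
- Subspace-augmented and compressive MUSIC [9], [10] need part of the support from another method.
- The analysis of rank aware pursuit in [11] treats one fixed signal.
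- For $d=1$, the method of [12] recovers all signals in which any $r$ nonzero rows are independent if $\delta_{K+1}<\sqrt r/(\sqrt{K+r/4}+\sqrt{r/4})$. This number is below $0.62$. With $M\le2K$ Gaussian rows, $\delta_{K+1}$ is asymptotically above $0.94$ under any scaling.

Can (2) be attained in polynomial time, uniformly over the signal, when the rank is deficient? We answer this for signals whose rank is not concentrated in part of the support. For $0<\alpha\le1$, call $X$ *$\alpha$-spread* if

$$\operatorname{rank}X[S]\ge\alpha d|S|\quad\text{for all }S\subseteq\operatorname{supp}(X).$$

For example, if $X$ has $K$ nonzero blocks and any $r$ of their rows are independent, then $X$ is $r/(Kd)$-spread.

Let $\Phi$ be Gaussian, $K\ge\varepsilon L$ and $d\ge d_0(\varepsilon)$. Theorem 1 shows that, with high probability, a polynomial-time algorithm finds all $\alpha$-spread block $K$-joint sparse solutions of (1), for every $Y$, provided that

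$$M\ge(1+\varepsilon)Kd/\sqrt\alpha. \tag{3}$$

When $r/(Kd)$ is a constant strictly between $(3-\sqrt5)/2\approx0.382$ and $1$, condition (2) implies (3) with $\alpha=r/(Kd)$ and small $\varepsilon$. Spread signals are then recovered at the bound (2) itself (Theorem 2), and this is sharp for $L\ge2K$ (Theorem 3). At half rank, for instance, the threshold is exactly $\frac32Kd+1$. To our knowledge, no earlier polynomial-time method was known to attain (2) uniformly on an unstructured matrix with a proportional rank deficiency.

The main new ingredient is a quartic decision metric that distinguishes the true support from a random one. Several other ingredients are borrowed. We use weak regularity [13] in its sparse algorithmic form [14], [15], together with the boosting viewpoint of [16]. Regularity was applied to list decoding in [17]. Unfolding a four-way array is standard in tensor PCA [18], and rescaling to prescribed leverage scores is used for subspace recovery in [19].

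Section II collects the tools, Section III contains the algorithm and the theorems, and Section IV concludes. One probabilistic lemma is proved in the Appendix.

*Notations:* We write $[L]=\{1,\dots,L\}$, and $1_S$ is the indicator vector of $S$. The submatrices $\Phi[S]$ and $X[S]$ consist of the blocks in $S$. The projector onto the range of $\Phi[S]$ is $\mathcal P[S]$, and $\mathcal P^\perp[S]=I-\mathcal P[S]$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For an $N\times N$ matrix $H$, $H_{ij}$ is its $d\times d$ block. The matrix $\operatorname{diag}(c_i)$ has diagonal blocks $c_iI_d$. For arrays, $\langle T,Z\rangle$ is the sum of entrywise products, and $\|Z\|_{\rm av}$ is the root mean square of the entries. A Gaussian sensing matrix has independent $\mathcal N(0,1/N)$ entries. Running times count operations on real numbers.

## II. SOME USEFUL LEMMAS

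The four parts of the first lemma are taken from [20], [21], [22] and [14], respectively.

*Lemma 1:* There is an absolute constant $c_0>0$ for which the following hold.

(a) Let $n_1\ge n_2$. With probability at least $1-2e^{-u^2/2}$, all singular values of an $n_1\times n_2$ standard Gaussian matrix are within $\sqrt{n_2}+u$ of $\sqrt{n_1}$.

(b) If a set has standard Gaussian measure at least $1/2$, its Euclidean $u$-neighborhood has measure at least $1-e^{-u^2/2}$.

(c) Let $O,O'$ be independent uniform rotations in dimensions at least $n\ge3$. If $f(O,O')$ is $\lambda$-Lipschitz for the Frobenius norm, then $\Pr\{f\ge\mathbb Ef+u\}\le e^{-c_0nu^2/\lambda^2}$.

(d) Given a matrix $T$, one can find in deterministic polynomial time sign vectors $a,b$ for which $a^TTb$ is at least $c_0$ times its maximum over all sign vectors.

The next lemma says that BMMV completes a good warm start. Its proof adapts Zhang's argument [23] to blocks.

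*Lemma 2:* Suppose that $a\|z\|_2\le\|\Phi[S]z\|_2\le b\|z\|_2$ for all $z$ and all $|S|\le n$, where $a>0$. There is $C_0$, depending only on $b/a$, with the following property. Let $Y=\Phi X$, $\Lambda=\operatorname{supp}(X)$, $B\subseteq[L]$ and $k=|\Lambda\setminus B|$. If $|B|+C_0k\le n$, then BMMV, started from $B$ and run until the residual vanishes, returns $X$.

*Proof:* Put $\mu=4b^2/a^2$, $\nu=\lceil\mu\ln(2\mu)\rceil$ and $C_0=4\nu+1$. The case $k=0$ is clear. By induction, it suffices to find $1\le k'\le k$ such that at least $k'$ indices of $\Lambda\setminus B$ are selected within $4\nu k'$ iterations. All sets below have at most $n$ elements.

The squared residual $e(\Gamma)=\|\mathcal P^\perp[\Gamma]Y\|_F^2$ satisfies

$$a^2\|X[\Lambda\setminus\Gamma]\|_F^2\le e(\Gamma)\le b^2\|X[\Lambda\setminus\Gamma]\|_F^2. \tag{4}$$

Let $\Gamma\supseteq B$ be the current set, $R$ its residual, and $S\subseteq\Lambda\setminus B$ a nonempty set. Since $\Phi[\Gamma]^TR=0$,

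$$e(\Gamma)-e(B\cup S)\le\|\mathcal P[\Gamma\cup S]R\|_F^2\le a^{-2}|S|\max_i\|\Phi[i]^TR\|_F^2.$$

The next iteration lowers $e(\Gamma)$ by at least $b^{-2}\max_i\|\Phi[i]^TR\|_F^2$. Hence $\nu|S|$ iterations divide the positive part of $e(\Gamma)-e(B\cup S)$ by at least $2\mu$.

For $j\ge0$, let $S_j$ index the $\min(2^j-1,k)$ largest blocks of $X[\Lambda\setminus B]$, and let $t_j=\|X[\Lambda\setminus(B\cup S_j)]\|_F^2$. Let $h\ge1$ be the first index with $t_h\le t_{h-1}/\mu$. Then $t_{h-1}>0$, so $k'=2^{h-1}\le k$. Moreover, $t_j\le\mu^{h-1-j}t_{h-1}$ for $0\le j\le h$.

Run $\nu2^j$ iterations for each $j=1,\dots,h$ in turn, comparing with $S=S_j$. After these fewer than $4\nu k'$ iterations,

$$e(\Gamma)\le b^2\sum_{j=0}^h(2\mu)^{j-h}t_j\le\frac{2b^2t_{h-1}}{\mu}<a^2t_{h-1}.$$

By (4), the blocks still missing have energy less than $t_{h-1}$. So more than $|S_{h-1}|=k'-1$ indices of $\Lambda\setminus B$ have been selected. □

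For $1\le t\le4$, write $[L]^t=\Omega_1\times\Omega_2$, where $\Omega_1=[L]^{\min(t,2)}$ and $\Omega_2$ is a single point if $t\le2$. An array $Z:[L]^t\to[-1,1]$ is *$J$-simple* if $\Omega_1$ and $\Omega_2$ can each be partitioned into at most $J$ cells so that $Z$ is constant on every product of two cells. We need weak regularity in the following form.

*Lemma 3:* Let $\beta,\zeta>0$ be constants, $h=\lceil\beta^2/\zeta^2\rceil$ and $J=2^h$. Suppose that an array $T$ on $[L]^t$ satisfies

$$|\langle T,Z\rangle|\le\beta\|Z\|_{\rm av}+\zeta\quad\text{for all $J$-simple }Z. \tag{5}$$

Then one can compute in polynomial time at most $4JL$ subsets of $[L]$ with the following property. If $f_1,\dots,f_t\in[-1,1]^L$ and

$$|\langle T,f_1\otimes\cdots\otimes f_t\rangle|\ge(2+4/c_0)\zeta,$$

then for each $j$ one of these subsets $S$ satisfies $|\langle 1_S,f_j\rangle|\ge L/(hJ)$.

*Proof:* Start from the trivial partitions, and let a bar denote averaging over the current cells or their products. Apply Lemma 1(d) to $T-\bar T$, viewed as a matrix on $\Omega_1\times\Omega_2$. If the resulting signs satisfy $\langle T-\bar T,a\otimes b\rangle\ge4\zeta$, split the cells according to $a$ and $b$ and repeat.

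In such a round, $E=a\otimes b-\bar a\otimes\bar b$ satisfies $\langle T,E\rangle\ge4\zeta$, $|E|\le2$ and $\|E\|_{\rm av}\le1$. It has mean zero on the current products of cells and is constant on all later ones. The arrays from different rounds are therefore orthogonal. After $h$ rounds, their sum divided by $2h$ would be a $J$-simple array $Z$ with $\langle T,Z\rangle\ge2\zeta$ and $\|Z\|_{\rm av}\le1/(2\sqrt h)$. This contradicts (5).

So the process stops earlier, and then $|\langle T-\bar T,a\otimes b\rangle|\le4\zeta/c_0$ for all $a,b$ with entries in $[-1,1]$. Output the subsets of $[L]$ obtained from a cell by fixing all its coordinates but one.

Write $f_1\otimes\cdots\otimes f_t=a\otimes b$. Then $|\langle T,\bar a\otimes\bar b\rangle|\ge2\zeta$, so (5) shows that both $\|\bar a\|_{\rm av}$ and $\|\bar b\|_{\rm av}$ are at least $\zeta/\beta$. Suppose that $f_j$ is a factor of $a$, the other case being identical. The mean of $|\bar a|$ is at least $\zeta^2/\beta^2\ge1/h$. Hence the sum of $a$ over some cell has absolute value at least $|\Omega_1|/(hJ)$. Averaging over the other coordinate, if there is one, gives $S$. □

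## III. MAIN RESULTS

Fix $0<\varepsilon\le1/2$. Until Theorem 1, assume that $K\ge\varepsilon L$, that (3) holds, that $M<N$, and that $L$ is large in terms of $\varepsilon$. With $m=M/d$, we have $\varepsilon L\le m<L$ and $\alpha\ge\varepsilon^2$.

Take $C_0$ from Lemma 2 with $a=\varepsilon^2/40$ and $b=3$, and set

$$\gamma=\frac{\varepsilon^2}{10C_0},\qquad \theta=\Big\lceil\frac{100}{\varepsilon^3\gamma}\Big\rceil^{-1}.$$

The letters $C,c$ denote positive constants that depend only on $\varepsilon$ and may change between occurrences.

Let $\Phi_0,Y_0$ consist of the first $M_0=\lfloor(1-\varepsilon/4)M\rfloor$ rows of $\Phi,Y$, and put $m_0=M_0/d$. The other rows are reserved for BMMV. We assume throughout that all square submatrices of $\Phi$ are nonsingular, which holds almost surely.

The algorithm maintains a fractional guess $p$ of the support, lying in

$$\mathcal C=\Big\{p\in[0,1]^L:\sum_ip_i\le K\Big\}.$$

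From $p$ we build a warm start and a decision metric in three steps.

*Rounding.* Round each $p_i$ up to a positive multiple of $\theta$. Raise the first $\lceil\theta^2L\rceil$ entries to $1$. Then raise to $1$ every value that occurs fewer than $\theta^2L$ times. The result $p^+$ satisfies $p^+\ge p$ and $\sum_i(p_i^+-p_i)\le3\theta L$. Its level sets, called *classes*, have at least $\theta^2L$ elements each.

*Warm start.* Define $\rho>0$ and $\ell_i$ by

$$\ell_i=\min\{1-\theta,\ p_i^+/\rho\},\qquad\sum_i\ell_i=m_0.$$

There is a unique solution because $(1-\theta)L>m_0$. Put $\pi_i=\rho\ell_i$ and $B=B(p)=\{i:\ell_i=1-\theta\}$. Note that $\pi_i=p_i^+$ for $i\notin B$. We have

$$\rho m_0\le K+3\theta L\le(1+\varepsilon/10)K,\qquad m_0\ge(1+\varepsilon/2)K/\sqrt\alpha,\qquad |B|\le m_0+\theta L.$$

Consequently,

$$\rho\le(1-\varepsilon/4)\sqrt\alpha,\qquad\theta\le\ell_i\le1-\theta,\qquad|B|\le m-\varepsilon^2L/5. \tag{6}$$

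*Decision metric.* Let $\Psi=\operatorname{diag}\big(\sqrt{\ell_i/(1-\ell_i)}\big)\Phi_0^T$, and let $\Pi$ be the orthogonal projector onto its range. Let $Q$ be the orthogonal projector onto the subspace

$$\{\Psi u:\ Y_0^Tu=0,\ \Phi_0[B]^Tu=0\}.$$

Put $\sigma=1+\rho+\rho^2$ and $y_i=(1+\rho+\rho\pi_i)/(1+\rho-\pi_i)$. For $\xi\in\{0,1\}^L$, define

$$D=\operatorname{diag}\Big(\frac{\xi_i-\pi_i}{\ell_i}\Big),\qquad D'=I-D-\operatorname{diag}\Big(\frac{(y_i-2\pi_i)\xi_i}{\ell_i}\Big),$$

$$q(\xi)=\Pi(D'+D\Pi D)\Pi.$$

These matrices have spectral norm at most $C$. For $x\in[0,1]^L$, the decision metric is

$$F(x)=\sigma^{-2}\,\mathbb E\|q(\xi)Q\|_F^2,$$

where the $\xi_i$ are independent Bernoulli variables with means $x_i$.

The metric is large whenever $x$ covers the true support.

*Lemma 4:* Let $Y=\Phi X$ and $\Lambda=\operatorname{supp}(X)$. If $x_i=1$ for all $i\in\Lambda\setminus B$, then

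$$F(x)\ge d\Big(m_0-|B|-\sum_{i\notin B}x_i\Big).$$

*Proof:* Almost surely, $S=B\cup\{i:\xi_i=1\}$ contains $\Lambda$. Hence $V=\{\Psi u:\Phi_0[S]^Tu=0\}$ lies in the range of $Q$, and $\dim V\ge M_0-d|S|$.

A vector $v\in V$ vanishes on the blocks in $S$. Therefore $Dv=-\rho v$ and $D'v=(1+\rho)v$. Since $\Pi v=v$, we get $q(\xi)v=\sigma v$. Thus $\|q(\xi)Q\|_F^2\ge\sigma^2\dim V$, and taking expectations finishes the proof. □

We next expand $F$. Since $Q\Pi=Q$ and $\Pi^2=\Pi$, the quantity $\|q(\xi)Q\|_F^2$ is a sum of four traces $\operatorname{tr}(QD_1\Pi D_2\Pi D_3\Pi D_4)$ with $D_j\in\{I,D,D'\}$. Each trace is a weighted sum, over $w\in[L]^4$, of the numbers

$$\operatorname{tr}(Q_{w_4w_1}\Pi_{w_1w_2}\Pi_{w_2w_3}\Pi_{w_3w_4}). \tag{7}$$

Group the words $w$ by their pattern of equal letters. There are $15$ patterns. For a pattern with $t$ distinct letters, (7) defines a *pattern array* $T$ on $[L]^t$. Its arguments are the letters in order of first appearance, and it is zero if two arguments coincide. By independence, $F(x)$ is a sum of at most $60$ terms

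$$\langle T,f_1\otimes\cdots\otimes f_t\rangle. \tag{8}$$

Here the $i$-th entry of each $f_j$ is an affine function of $x_i$, whose coefficients are bounded by $C$ and computable from $p$.

For $A\ge1$, write $\Pi=G+\Delta$. Here $G_{ii}=\ell_iI_d$, and for $i\ne j$ the block $G_{ij}$ is $\Pi_{ij}$ with its singular values truncated at $A/\sqrt L$.

*Lemma 5:* For every $0<\eta<1$ there is $A=A(\varepsilon,\eta)$ such that the following holds for every $J$. Suppose that $d$ and $L$ exceed a constant depending on $\varepsilon,\eta,J$. Then, with probability at least $1-e^{-c'N^2}$, where $c'=c'(\varepsilon,\eta,J)>0$, we have for all $p\in\mathcal C$ and all $Y$:

(a) $\|\Delta\|_F\le\eta\sqrt N$;

(b) $|\langle T,Z\rangle|\le CN(A^2\|Z\|_{\rm av}+\eta)$ for every pattern array $T$ and every $J$-simple $Z$.

The proof is given in the Appendix. Part (a) shows that the metric is small at the current guess.

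*Lemma 6:* If $\|\Delta\|_F\le\eta\sqrt N$ and $L\ge A^3/\eta$, then

$$F(\pi)\le\operatorname{rank}(Q)/\sigma+C\eta N.$$

*Proof:* Let $\Pi^\circ$ be $\Pi$ with its diagonal blocks removed. We use the identities

$$(\xi_i-\pi_i)^2=\pi_i(1-\pi_i)+(1-2\pi_i)(\xi_i-\pi_i)$$

and $1+\rho(1+\pi_i-y_i)=(1-\pi_i)y_i$. They give

$$D'+D\Pi D=\operatorname{diag}((1-\pi_i)y_i)-\operatorname{diag}(y_i)D+D\Pi^\circ D+E,$$

where $E$ comes from the blocks $\Delta_{ii}$ and satisfies $\|E\|_F\le C\eta\sqrt N$. Dropping $E$ changes $F(\pi)$ by at most $C\eta N$.

Call the other three terms $H_0,H_1,H_2$. They are multilinear and homogeneous of degrees $0,1,2$ in the independent centered variables $\xi_i-\pi_i$. Cross terms therefore vanish in expectation, and

$$\sigma^2F(\pi)\le\sum_{j=0}^2\operatorname{tr}\big(Q\,\mathbb E[H_j\Pi H_j]\big)+C\eta N. \tag{9}$$

First, $H_0\Pi H_0\preceq H_0^2=\operatorname{diag}((1-\pi_i)^2y_i^2)$.

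Next, put $v_i=\mathbb E(\xi_i-\pi_i)^2/\ell_i^2=\rho(1-\pi_i)/\ell_i$. The matrix $\mathbb E[H_1\Pi H_1]$ is block diagonal with blocks $y_i^2v_i\Pi_{ii}$. Since $\sum_i\|\Delta_{ii}\|_*\le\eta N$, it equals $\operatorname{diag}(\rho(1-\pi_i)y_i^2)$ up to an error of nuclear norm $C\eta N$.

Finally, the diagonal and off-diagonal blocks of $\mathbb E[H_2\Pi H_2]$ are, respectively,

$$v_i\sum_{j\ne i}v_j\Pi_{ij}\Pi_{jj}\Pi_{ji}\qquad\text{and}\qquad v_iv_j\Pi_{ij}\Pi_{ji}\Pi_{ij}.$$

Every singular value $s\le1$ of $\Pi_{ij}$ obeys $s^3\le4A^3L^{-3/2}+4(s-A/\sqrt L)_+$. So the off-diagonal part has Frobenius norm at most $C\sqrt N(A^3/L+\eta)$, and it contributes at most $C\eta N$ to (9).

For the diagonal part, recall that $\sum_j\Pi_{ij}\Pi_{ji}=\Pi_{ii}\preceq I$. Replacing $\Pi_{jj}$ by $\ell_jI$ therefore costs at most $C\sum_j\|\Delta_{jj}\|_*\le C\eta N$ in nuclear norm. Because $v_j\ell_j\le\rho$, the resulting $i$-th block is at most $\rho v_i(\Pi_{ii}-\Pi_{ii}^2)$. Replacing $\Pi_{ii}$ by $\ell_iI$, at the same cost, turns this into $\rho(1-\pi_i)(\rho-\pi_i)I$.

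The three main terms in block $i$ add up to

$$
\begin{aligned}
&(1-\pi_i)^2y_i^2+\rho(1-\pi_i)y_i^2+\rho(1-\pi_i)(\rho-\pi_i)\\
&\qquad=\sigma-\rho^2\pi_i-\frac{\rho(1+\rho)\pi_i^3}{1+\rho-\pi_i}\le\sigma,
\end{aligned}
$$

where the equality follows by substituting $y_i$. Hence $\sigma^2F(\pi)\le\sigma\operatorname{rank}(Q)+C\eta N$. □

Combining the two bounds shows that a guess either yields a good warm start or can be improved.

*Corollary 1:* There is $\kappa=\kappa(\varepsilon)>0$ such that, for $d,L\ge C$, the following holds with probability at least $1-e^{-cN^2}$. For every $p\in\mathcal C$ and every $Y$, one can compute in polynomial time a set $\mathcal V(p)\subset[-1,1]^L$ of at most $CL$ vectors with this property. If an $\alpha$-spread solution of (1) has support $\Lambda$ with $|\Lambda\setminus B(p)|>\gamma L$, then

$$\langle v,1_\Lambda-p\rangle\ge\kappa L\quad\text{for some }v\in\mathcal V(p).$$

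*Proof:* Put $g_i=(1-\pi_i)/(1-p_i)\in[0,1]$ for $i\notin B$, and $g_i=0$ for $i\in B$. Include $\pm g$ and $\pm1_{[L]\setminus B}$ in $\mathcal V(p)$. We will take $\kappa\le\theta$, so we may assume that these vectors have inner product at most $\theta L$ with $1_\Lambda-p$.

Define

$$x_i=\pi_i+g_i(1_\Lambda-p)_i.$$

Then $x\in[0,1]^L$, and $x_i=1$ on $\Lambda\setminus B$. With $k=|\Lambda\setminus B|$ and $m'=\sum_{i\notin B}\ell_i$, we have

$$|\rho m'-k|\le4\theta L,\qquad m'-\theta L\le m_0-|B|\le m',\qquad\sum_{i\notin B}x_i\le\rho m'+\theta L.$$

These bounds and (6) give $m_0-|B|-k\ge\varepsilon k/4-6\theta L>0$. Thus $\Phi_0[B\cup\Lambda]$ has independent columns, and

$$\operatorname{rank}Q=M_0-d|B|-\operatorname{rank}X[\Lambda\setminus B]\le d(m'-\alpha k).$$

Take $\eta$ small enough that the error in Lemma 6 is at most $\theta N$. Since $(1-\rho)\sigma=1-\rho^3$, Lemmas 4 and 6 yield

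$$
\begin{aligned}
\frac{F(x)-F(\pi)}d&\ge\frac{\alpha k-\rho^3m'}{\sigma}-3\theta L\\
&\ge\frac{(\alpha-\rho^2)k}{3}-7\theta L\ge\Big(\frac{\varepsilon^3\gamma}{12}-7\theta\Big)L\ge\theta L.
\end{aligned}
$$

Expand this difference using (8), changing one factor at a time. There are at most $240$ terms. In each, one factor has entries $s_ig_i(1_\Lambda-p)_i$, where the vector $s$ of slopes is computable from $p$. Divide the factors by a constant so that they and $s$ lie in $[-1,1]^L$. One term then has absolute value at least $c_1N$, where $c_1>0$ depends only on $\varepsilon$.

By Lemma 5(b), Lemma 3 applies to each $T/N$ with $\beta=CA^2$ and $\zeta=C\eta$. Choose $\eta$ so that also $(2+4/c_0)\zeta\le c_1$. This fixes $A$, then $h$ and $J$, and then the lower bound on $d$ and $L$.

Add to $\mathcal V(p)$ the vectors $\pm(s_ig_i1_S(i))_i$, for all the slope vectors $s$ and all sets $S$ produced by Lemma 3. The claim holds with $\kappa=\min\{\theta,1/(hJ)\}$. □

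*Remark 1:* When all $\pi_i$ are small, $q$ is essentially the degree-two Christoffel–Darboux kernel at zero of the Marchenko–Pastur law. The coefficients $y_i$ preserve the constant $\sigma$ for an arbitrary guess $p$. This allows the step to be repeated without weakening (3).

**Algorithm 1** BMMV with quartic warm starts

Input: $Y$, $\Phi$, $K$ and $\varepsilon$.

Initialize: $\mathcal G=\{0\}\subset\mathcal C$ and $\mathcal L=\emptyset$.

Repeat $\lfloor\kappa^{-2}\rfloor+1$ times:

1. For each $p\in\mathcal G$, run BMMV from $B(p)$ until the residual vanishes. Add its output to $\mathcal L$ if it is block $K$-joint sparse.
2. Replace $\mathcal G$ by the Euclidean projections onto $\mathcal C$ of all points $p+\kappa v$, with $p\in\mathcal G$ and $v\in\mathcal V(p)$.

Output: $\mathcal L$.

*Theorem 1:* For every $0<\varepsilon\le1/2$ there are $d_0,c>0$ and a deterministic polynomial-time algorithm with the following property. Let $\Phi$ be Gaussian, $d\ge d_0$, $K\ge\varepsilon L$, $0<\alpha\le1$ and $M\ge(1+\varepsilon)Kd/\sqrt\alpha$. With probability at least $1-e^{-cN}$, for every $P$ and every $Y\in\mathbb R^{M\times P}$, the algorithm returns a list of block $K$-joint sparse solutions of (1) that contains all the $\alpha$-spread ones. The degree of the polynomial depends on $\varepsilon$.

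*Proof:* If $M\ge N$, solve (1) directly. If $L$ is bounded in terms of $\varepsilon$, try all supports. Otherwise use Algorithm 1. It visits at most $(CL)^{\kappa^{-2}+2}$ guesses, so it runs in polynomial time.

Apply Lemma 1(a) with $u=\varepsilon^2\sqrt N/40$ and take a union bound over at most $2^L$ sets. For large $d_0$, with probability at least $1-e^{-cN}$, the hypothesis of Lemma 2 holds with

$$a=\varepsilon^2/40,\qquad b=3,\qquad n=m-\varepsilon^2L/10.$$

Assume this event and that of Corollary 1.

Let $X$ be an $\alpha$-spread block $K$-joint sparse solution with support $\Lambda$, so that $1_\Lambda\in\mathcal C$. If a visited guess $p$ has $|\Lambda\setminus B(p)|>\gamma L$, Corollary 1 gives a successor $p'$ with

$$\|1_\Lambda-p'\|_2^2\le\|1_\Lambda-p-\kappa v\|_2^2\le\|1_\Lambda-p\|_2^2-\kappa^2L.$$

The initial squared distance is at most $L$, so this can happen at most $\lfloor\kappa^{-2}\rfloor$ times in succession. Step 1 is therefore run on some $p$ with $|\Lambda\setminus B(p)|\le\gamma L$. By (6), $|B(p)|+C_0\gamma L\le n$, and Lemma 2 shows that BMMV returns $X$. □

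*Theorem 2:* For every $\delta>0$ there are $d_0,c>0$ and a deterministic polynomial-time algorithm with the following property. Let $\Phi$ be Gaussian, $d\ge d_0$, $K\ge\delta L$, and

$$\frac{3-\sqrt5}{2}+\delta\le\frac r{Kd}\le1-\delta,\qquad M\ge2Kd-r+1.$$

With probability at least $1-e^{-cN}$, the algorithm reconstructs every $r/(Kd)$-spread block $K$-joint sparse matrix $X$ from $Y=\Phi X$.

*Proof:* Put $\alpha=r/(Kd)$, so that $M>(2-\alpha)Kd$. The quantity

$$(2-\alpha)\sqrt\alpha-1=(1-\sqrt\alpha)(\alpha+\sqrt\alpha-1)$$

has a positive lower bound on the given interval. Theorem 1 thus applies with some $\varepsilon=\varepsilon(\delta)$, and its list contains $X$.

It remains to check that the list contains nothing else, by the argument of [5]. Let $X'\ne X$ be another block $K$-joint sparse solution. Write $\Lambda,\Lambda'$ for the supports of $X,X'$, and put $k=|\Lambda|$. The columns of $\Phi[\Lambda\cup\Lambda']$ are dependent, so they number more than $M$ and span $\mathbb R^M$. Hence the ranges of $\Phi[\Lambda]$ and $\Phi[\Lambda']$ intersect in dimension at most

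$$d(k+K)-M\le r-1-d(K-k).$$

This intersection contains the range of $Y$. But $\operatorname{rank}Y=\operatorname{rank}X\ge rk/K\ge r-d(K-k)$, a contradiction. □

The number of measurements in Theorem 2 cannot be lowered. The following variant of [6, Theorem 2] stays within the class of spread signals.

*Theorem 3:* Let $\Phi$ be Gaussian, $L\ge2K$, $1\le r\le\min(Kd,P)$ and $M\le2Kd-r$. Almost surely, two different $r/(Kd)$-spread block $K$-joint sparse matrices have the same image under $\Phi$.

*Proof:* Append independent Gaussian rows to $\Phi[\{1,\dots,2K\}]$ until it has $2Kd-r$ rows. Let the columns of $V\in\mathbb R^{2Kd\times r}$ be a basis of the kernel. Any $r$ rows of $V$ are independent, since otherwise a nonzero kernel vector would be supported on $2Kd-r$ independent columns.

Let $X$ keep the first $K$ blocks of $V$, and let $X'$ keep the last $K$ blocks of $-V$. Pad both with zeros to size $N\times P$. Both are $r/(Kd)$-spread, and $\Phi X=\Phi X'$. □

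*Remark 2:* An algorithm assuming only $\operatorname{rank}X=r$ would also have to solve the single vector problem. Indeed, the direct sum of an identity matrix and one block sparse vector has large rank, but only one measurement vector is left after the identity part is projected out.

*Remark 3:* The proof uses both structures in the model. Rank of order $N$ creates a gap of order $N$ in the metric, and deviations of that size have probability $e^{-cN^2}$. Block structure leaves only $e^{CL^2}$ simple arrays to control. A constant $d=N/L$ is therefore enough.

## IV. CONCLUSION

For Gaussian matrices, proportional block sparsity and a sufficiently large constant block length, well-spread signals can be reconstructed in polynomial time from exactly $2Kd-r+1$ measurements per column. This holds for every fixed rank ratio strictly between $(3-\sqrt5)/2$ and $1$, and the count is optimal when $L\ge2K$.

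The result concerns noiseless data. The constant $d_0$ and the degree of the running time are large, so Algorithm 1 is not a practical method as it stands. The case $d=1$, and the bound (2) at smaller rank ratios, are not settled here.

## APPENDIX

## PROOF OF LEMMA 5

The projector $\Pi$ depends on $p$ only through $p^+$, which takes at most $\theta^{-L}$ values. By a union bound, it suffices to treat one value. The law of $\Pi$ is invariant under conjugation by any orthogonal map acting on the coordinates of one class.

*Proof of (a):* We first show that $\|\Delta\|_F$ is small with constant probability.

Let $\phi_a$, $1\le a\le N$, be the columns of $\Phi_0$, and put $\omega_a=\ell_i/(1-\ell_i)$ for $a$ in block $i$. Define

$$\Sigma=\sum_a\omega_a\phi_a\phi_a^T,\qquad\Sigma_a=\Sigma-\omega_a\phi_a\phi_a^T,\qquad\tau_a=\phi_a^T\Sigma_a^{-1}\phi_a.$$

Since $M_0\le(1-\varepsilon/4)N$, Lemma 1(a) gives $\Sigma_a\succeq cI$ for all $a$ with probability $1-o(1)$ as $N\to\infty$. Conditionally on such a $\Sigma_a$, the Hanson–Wright inequality [24] gives

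$$\Pr\{|\tau_a-N^{-1}\operatorname{tr}\Sigma_a^{-1}|>N^{-1/4}\}\le2e^{-c\sqrt N}.$$

Also, $\Sigma_a^{-1}-\Sigma^{-1}$ has rank one and norm at most $C$. So, with probability $1-o(1)$, all the $\tau_a$ are within $CN^{-1/4}$ of each other.

By the Sherman–Morrison formula, the $a$-th diagonal entry of $\Pi$ is $\omega_a\tau_a/(1+\omega_a\tau_a)$. This increases with $\tau_a$ and equals $\ell_i$ at $\tau_a=1$. Since $\operatorname{tr}\Pi=d\sum_i\ell_i$, we must have $\min_a\tau_a\le1\le\max_a\tau_a$. Thus all diagonal entries of $\Delta$ are at most $CN^{-1/4}$ in absolute value.

Each row of $\Pi$ has norm at most one. By symmetry within a class, an off-diagonal entry of $\Pi_{ii}$ has second moment at most $C/N$. These entries contribute at most $Cd=CN/L$ to $\mathbb E\|\Delta\|_F^2$.

For $i\ne j$, rotate uniformly the coordinates in the class of $j$, excluding block $i$. This shows that $\|\Pi_{ij}\|$ is stochastically dominated by the norm of a $d\times d$ corner of a uniform orthogonal matrix of order $n\ge cN$. Using $1/4$-nets of size $9^d$, that norm exceeds $2u$ with probability at most $2\cdot9^{2d}e^{-nu^2/2}$. Hence $\mathbb E\|\Pi_{ij}\|^4\le C/L^2$, and

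$$\mathbb E\sum_{i\ne j}\|\Delta_{ij}\|_F^2\le\sum_{i\ne j}\frac{dL}{A^2}\,\mathbb E\|\Pi_{ij}\|^4\le\frac{CN}{A^2}.$$

Choose $A$ and $L$ large. By Markov's inequality, the set $\mathcal E$ of matrices $\Phi_0$ with $\Sigma\succeq cI$ and $\|\Delta\|_F\le\eta\sqrt N/2$ has probability at least $1/2$.

If $\tilde\Phi_0\in\mathcal E$ and $\Phi_0$ has full row rank, the corresponding projectors satisfy

$$\|\Pi-\tilde\Pi\|_F=\sqrt2\,\|(I-\Pi)(\tilde\Psi-\Psi)\tilde\Psi^\dagger\|_F\le C\|\Phi_0-\tilde\Phi_0\|_F.$$

Moreover, $\|\Delta\|_F$ is the Frobenius distance from $\Pi$ to the fixed set

$$\{G:\ G_{ii}=\ell_iI,\ \|G_{ij}\|\le A/\sqrt L\text{ for }i\ne j\}.$$

It is therefore $1$-Lipschitz in $\Pi$. Lemma 1(b) now gives (a) with failure probability at most $e^{-c\eta^2N^2}$.

*Proof of (b):* Assume (a). For arrays $Z$ bounded by one, with sums over distinct indices, we have

$$\Big(\sum Z_{ij}^2\|\Pi_{ij}\|_F^2\Big)^{1/2}\le\sqrt N(A\|Z\|_{\rm av}+\eta), \tag{10}$$

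$$\Big(\sum Z_{ijk}^2\|\Pi_{ji}\Pi_{ik}\|_F^2\Big)^{1/2}\le\sqrt N(A^2\|Z\|_{\rm av}+2\eta). \tag{11}$$

Inequality (10) follows from $\Pi=G+\Delta$. For (11), write

$$\Pi_{ji}\Pi_{ik}=G_{ji}G_{ik}+\Delta_{ji}\Pi_{ik}+G_{ji}\Delta_{ik},$$

and use $\sum_{j\ne i}G_{ji}^TG_{ji}\preceq\sum_j\Pi_{ij}\Pi_{ji}\preceq I$. We now go through the patterns.

*One letter.* Here $|T_i|\le d$, so $|\langle T,Z\rangle|\le N\|Z\|_{\rm av}$.

*Two letters.* The trace (7) contains an off-diagonal block of $\Pi$ and a further off-diagonal block of some $H\in\{\Pi,Q\}$. Thus $|T_{ij}|\le\|\Pi_{ij}\|_F\|H_{ij}\|_F$. The claim follows from Cauchy–Schwarz and (10).

*The patterns $ijik$ and $jiki$.* For the first, $|T_{ijk}|\le\|Q_{ki}\Pi_{ij}\|_F\|\Pi_{ji}\Pi_{ik}\|_F$. Since $\sum\|Q_{ki}\Pi_{ij}\|_F^2\le\|Q\|_F^2\le N$, the claim follows from (11). The second pattern reduces to the first by transposition.

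*The remaining patterns.* These are $ijkl$ and the four patterns $iijl$, $ijjl$, $ijll$ and $ijli$. On distinct arguments, their arrays have the form

$$\operatorname{tr}(H_{li}\Pi_{ij}\Pi_{jk}\Pi_{kl})\quad(t=4)\qquad\text{or}\qquad\operatorname{tr}(H_{li}\Pi_{ij}R_j\Pi_{jl})\quad(t=3).$$

Here $R_j$ is $I$ or $\Pi_{jj}$, according to the pattern. The matrix $H$ is $Q$, or a product of $Q$ or $\Pi$ with the block diagonal part of the other. In every case $\|H\|\le1$.

First restrict the arguments to disjoint sets $I_1,\dots,I_t\subseteq[L]$. For $i\in I_1$ and $l\in I_t$, define a matrix $R^{il}$ on $I_2\times I_{t-1}$. If $t=4$, its blocks are $Z_{ijkl}\Pi_{jk}$. If $t=3$, it is block diagonal with blocks $Z_{ijl}R_j$. Let $W$ have blocks

$$W_{il}=\Pi_{i,I_2}\,R^{il}\,\Pi_{I_{t-1},l}.$$

The restricted sum $\langle T,Z\rangle$ has absolute value at most $\|W\|_*$. This bound involves neither $Q$ nor $Y$.

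Since $Z$ is $J$-simple, $W$ is a sum of at most $J$ products

$$(a\circ\Pi_{I_1,I_2})\,R\,(b\circ\Pi_{I_{t-1},I_t}). \tag{12}$$

Here $a\circ$ and $b\circ$ multiply each block by a scalar in $[-1,1]$. The contraction $R$ is $\Pi_{I_2,I_3}$ or the block diagonal matrix of the $R_j$. The nuclear norm of a product is at most the product of the Frobenius norms, so

$$\|W\|_*\le JN\max|Z|. \tag{13}$$

Suppose now that each of $I_1$ and $I_t$ lies in a class and has at least $\theta^2L/8$ elements. Conjugate $\Pi$ by independent uniform rotations $O,O'$ of the coordinates in $I_1$ and $I_t$. This preserves the law of $\Pi$ and leaves every $R^{il}$ unchanged.

An entry of $W_{il}$ becomes $o^T\Pi_{I_1,I_2}R^{il}\Pi_{I_{t-1},I_t}o'$, with independent uniform unit vectors $o,o'$. Therefore

$$\mathbb E_{O,O'}\|W\|_F^2\le\frac1{|I_1||I_t|}\sum_{i,l}\|R^{il}\|_F^2.$$

By (12), $\|W\|_*$ is $2J\sqrt N$-Lipschitz in $(O,O')$. Since $\|W\|_*\le\sqrt N\|W\|_F$, Lemma 1(c) shows that, for fixed $Z$,

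$$\|W\|_*\le\frac{C\sqrt N}{L}\Big(\sum_{i,l}\|R^{il}\|_F^2\Big)^{1/2}+\eta N \tag{14}$$

except with probability $e^{-c\eta^2N^2/J^2}$. This estimate does not use (a).

There are at most $5^L$ choices of the sets and $J^{2L^2}$ pairs of partitions. Round the at most $J^2$ values of $Z$ toward zero to multiples of $\eta/J$. By (13), this changes $\|W\|_*$ by at most $\eta N$, and it does not increase the right side of (14). The number of cases is then at most $e^{C'L^2}$, with $C'=C'(\eta,J)$.

Since $N=dL$, a union bound succeeds once $d$ is a large enough constant. Thus, except with probability $e^{-c'N^2}$, inequality (14) holds with $2\eta N$ in place of $\eta N$ for all these sets and all $J$-simple $Z$.

For $t=3$, we have $L^{-2}\sum_{i,l}\|R^{il}\|_F^2\le N\|Z\|_{\rm av}^2$. For $t=4$, apply (10) to the array $(L^{-2}\sum_{i,l}Z_{ijkl}^2)^{1/2}$ in the variables $j,k$. In both cases,

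$$\|W\|_*\le CN(A\|Z\|_{\rm av}+\eta). \tag{15}$$

Finally, color $[L]$ independently and uniformly with $t$ colors, and let $I_1,\dots,I_t$ be the color sets. Since $T$ vanishes when two arguments coincide,

$$\langle T,Z\rangle=t^t\,\mathbb E\langle T,Z\,1_{I_1\times\cdots\times I_t}\rangle.$$

Except with probability $e^{-cL}$ over the coloring, every color meets every class in at least $\theta^2L/8$ indices. For such a coloring, split $I_1$ and $I_t$ by classes and apply (15) at most $\theta^{-2}$ times. By (13), the other colorings contribute at most $4^4JNe^{-cL}\le\eta N$ for large $L$. This proves (b). □
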